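# A Short Proof of the Rate–Privacy Trade-off of an $\epsilon$-Private Retrieval Scheme for Graph-based Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In graph-based storage, each file is an edge of a simple graph and is kept by the two servers at its ends. Seshadri and Krishnan recently determined the $\epsilon$-privacy and the rate of a retrieval scheme for this model that uses coins of bias $p\in[1/2,1)$. We give a shorter, self-contained proof of their theorem. Each query is a vector of weight at most one, masked by independent coins. The triangle inequality for Hamming distance then gives the exact privacy level, and the probability of the zero query gives the download. The argument has no case analysis and works for every orientation of a simple graph with at least two edges. We also give short proofs of their two converse theorems. For the complete graph on $N\ge3$ servers, we show that every $\epsilon$-private scheme has rate at most $2/(2+(N-1)e^{-\epsilon})$. This implies their bound and is less than $1$ for every finite $\epsilon$.

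## I. INTRODUCTION

A Private Information Retrieval (PIR) protocol lets a client download a file while hiding its index from each server. Its *rate* is the file size divided by the expected download. Sun and Jafar [1] found the best possible rate when every server holds every file.

Raviv, Tamo and Yaakobi [2] introduced PIR for graph-based storage, where a server holds only the files on its incident edges. For the complete graph $K_N$, Sadeh, Gu and Tamo [3] proved the rate bound $2/(N+1)$, which Ge et al. [4] later improved. Shanbhag and Krishnan [5] gave a scheme for any simple graph that uses one-bit files and at most one fair coin per server.

Weak PIR allows some leakage in return for a higher rate. The $\epsilon$-privacy metric of Toledo, Danezis and Goldberg [6], developed by Samy et al. [7], limits how much the desired index can change the probability of any query. Vidya, Anand and Krishnan [8] biased the coins in the scheme of [5] and computed the resulting download, mutual information leakage and maximal leakage. Seshadri and Krishnan [9] then found the $\epsilon$-privacy of the biased scheme and proved two converse bounds.

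The main theorem of [9], its Theorem 1, gives the privacy level and the rate of this scheme. Its proof factors the query distribution, separates cases by how many of two candidate files are upstream of a server, and examines the possible bit values in each case. It also includes a derivative estimate for the download, whose formula is taken from [8]. We obtain the whole theorem from one identity, (7) below.

The ingredients of our proof are known. The Hamming-weight form of the upstream query distribution appears in [8, (22)–(23)], where it is used for other leakage metrics. Bounding a likelihood ratio by a Hamming distance is the standard analysis of bitwise randomized response [10], [11]. Query probabilities that decay geometrically with Hamming weight also occur in [12] for fully replicated storage. The simplification comes from treating the entire query as randomized response, so that privacy, its exactness and the download are read off the same formula.

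The paper is organized as follows.

- Section II fixes the model.
- Section III proves the main theorem of [9], for any orientation of a simple graph with at least two edges, and shows that its value of $\epsilon$ cannot be lowered.
- Section IV proves both converse theorems of [9]. For $K_N$ with $N\ge3$, one average replaces the symmetrization over automorphisms and gives a stronger bound.
- Section V evaluates the results for complete and balanced complete bipartite graphs.

No result of [8] or [9] is assumed in the proofs.

*Notation:* We write $[N]=\{1,\dots,N\}$. Addition over $\mathbb F_2$ is $\oplus$, the Hamming weight of a vector $x$ is $w(x)$, and $\mathbb I(\cdot)$ is an indicator. Entropies are in bits.

## II. SYSTEM MODEL AND PRELIMINARIES

### A. Storage Model

Let $\mathcal G=([N],\mathcal E)$ be a simple graph with $K=|\mathcal E|\ge2$ edges. Each edge $e$ carries a file $W_e$, stored at both of its endpoints. The files are independent and uniform, with $L$ bits each. We write $W_\Omega=(W_e)_{e\in\Omega}$ for $\Omega\subseteq\mathcal E$, and $\mathcal W=W_{\mathcal E}$.

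### B. PIR Protocol

The desired index $\theta$ is uniform on $\mathcal E$. The client sends discrete queries $\mathcal Q=(Q_1,\dots,Q_N)$, where $(\theta,\mathcal Q)$ is independent of $\mathcal W$. The answer $A_n$ of server $n$ is a function of $Q_n$ and the files at $n$. Correctness means $H(W_\theta\mid\mathcal Q,A_{[N]})=0$. The expected download and the rate are

$$
\mathbb E[D]=\sum_{n=1}^N H(A_n\mid Q_n),\qquad R=\frac{L}{\mathbb E[D]}. \tag{1}
$$

### C. Strict and Weak Privacy

For $\epsilon\ge0$, a protocol is *$\epsilon$-private* if

$$
\mathbb P(Q_n=q\mid\theta=k)\le e^{\epsilon}\,\mathbb P(Q_n=q\mid\theta=k') \tag{2}
$$

for all servers $n$, queries $q$ and indices $k,k'$. Including the answer and conditioning on some of the files gives an equivalent condition, since the joint law of $(A_n,\mathcal W)$ given $Q_n$ does not depend on $\theta$. Strict privacy is the case $\epsilon=0$.

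## III. THE $\epsilon$-PRIVATE SCHEME FOR GENERAL GRAPHS

### A. The protocol of [5], [8]

Take $L=1$ and orient the edges of $\mathcal G$. An edge $m\to n$ is *downstream* at $m$ and *upstream* at $n$. Let $\mathcal U_n$ be the set of upstream edges at $n$, let $d_n^\downarrow$ be the number of downstream edges, and put

$$
U_n=|\mathcal U_n|,\qquad \tau_n=U_n+\mathbb I(d_n^\downarrow>0).
$$

The client draws independent bits $C_1,\dots,C_N$, independent of $\theta$, with $\mathbb P(C_m=0)=p$. For each edge $e=(m\to n)$, the file $W_e$ gets the coefficient

$$
C_m\ \text{ in } Q_m,\qquad\qquad C_m\oplus\mathbb I(\theta=e)\ \text{ in } Q_n. \tag{3}
$$

Each server returns the corresponding linear combination of its files over $\mathbb F_2$, and is silent if all its coefficients are zero. The two coefficients in (3) differ exactly when $e=\theta$, so the answers sum to $W_\theta$.

The papers [5], [8], [9] use what we call the *sequential orientation*. Remove a largest independent set $\mathcal I_1$, then a largest independent set $\mathcal I_2$ of the remaining graph, and so on. Direct every edge from the earlier set to the later one.

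### B. Privacy and Rate Guarantees

**Theorem 1** (cf. [9, Theorem 1]). *For any orientation of $\mathcal G$ and any $p\in[1/2,1)$, the least $\epsilon$ for which the protocol is $\epsilon$-private is*

$$
\epsilon=u\ln\frac{p}{1-p},\qquad\text{where } u=\min\{2,\max_n U_n\}. \tag{4}
$$

*The rate is $1/\mathbb E[D(p)]$, where*

$$
\mathbb E[D(p)]=\sum_{n=1}^N\left[1-\frac{p^{\tau_n}}{K}\left(K-\frac{U_n(2p-1)}{p}\right)\right]. \tag{5}
$$

To recover the statement in [9], take the sequential orientation and assume, as the proof there does, that no vertex is isolated. Each $n\in\mathcal I_1$ then has $U_n=0$ and $\tau_n=1$. These servers contribute $|\mathcal I_1|(1-p)$ to (5), and the other summands are those of [9].

**Corollary 1** (cf. [9, Claim 1 and Corollary 1]). *Suppose that $\mathcal G$ has no isolated vertices, has independence number $\alpha$, and is oriented sequentially. Then $\mathbb E[D(p)]$ is non-increasing on $[1/2,1)$. For a given $\epsilon\ge0$, the bias $p_\epsilon=e^{\epsilon/u}/(1+e^{\epsilon/u})$ maximizes the rate among the $\epsilon$-private choices in this interval, and it achieves $R\ge1/(N-\alpha p_\epsilon)$.*

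### C. Proof of Theorem 1

Fix a server $n$ and put $r=p/(1-p)\ge1$. The downstream coefficients in $Q_n$ all equal $C_n$, so we record them only once. Then $Q_n\in\mathbb F_2^{\tau_n}$, and (3) reads

$$
Q_n=Z\oplus\delta_\theta. \tag{6}
$$

Here $\delta_k$ is the unit vector at edge $k$ if $k\in\mathcal U_n$, and is zero otherwise. The entries of $Z$ are $\tau_n$ distinct coins, because $\mathcal G$ is simple. Hence, for every $q\in\mathbb F_2^{\tau_n}$,

$$
\boxed{\ \mathbb P(Q_n=q\mid\theta=k)=p^{\tau_n}\,r^{-w(q\oplus\delta_k)}.\ } \tag{7}
$$

*Privacy.* For $k\ne k'$, the triangle inequality gives

$$
\frac{\mathbb P(Q_n=q\mid\theta=k)}{\mathbb P(Q_n=q\mid\theta=k')}
=r^{\,w(q\oplus\delta_{k'})-w(q\oplus\delta_k)}
\le r^{\,w(\delta_k\oplus\delta_{k'})}
=r^{\,|\{k,k'\}\cap\,\mathcal U_n|},
$$

with equality at $q=\delta_k$. The largest value of the last exponent over $k\ne k'$ is $\min\{2,U_n\}$. Maximizing over $n$ gives (4).

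*Download.* A nonzero combination of the files is a uniform bit, so $H(A_n\mid Q_n)=1-\mathbb P(Q_n=\mathbf 0)$. Set $q=\mathbf 0$ in (7) and average over $k$:

$$
\mathbb P(Q_n=\mathbf 0)=\frac{p^{\tau_n}}{K}\left(K-U_n+\frac{U_n}{r}\right).
$$

Since $1-1/r=(2p-1)/p$, summing over $n$ gives (5). $\blacksquare$

**Remark 1.** If $K=1$, privacy is vacuous and the download calculation is unchanged. The assumption $K\ge2$ serves only to make (4) the *least* valid $\epsilon$.

### D. Proof of Corollary 1

Condition on $\theta=(m\to n)$. By (7), each server $v\ne n$ is silent with probability $p^{\tau_v}$, which is non-decreasing in $p$. Server $n$ is silent with probability $(1-p)p^{\tau_n-1}$. Pair $n$ with any server of $\mathcal I_1$, a set that does not contain $n$. Their two probabilities add up to

$$
p+(1-p)p^{\tau_n-1}=1-(1-p)(1-p^{\tau_n-1}),
$$

which is also non-decreasing. The expected number of silent servers is therefore non-decreasing in $p$, and so the download is non-increasing.

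By (4), the protocol is $\epsilon$-private exactly when $p\le p_\epsilon$, so $p_\epsilon$ is optimal. Finally, the $\alpha$ servers of $\mathcal I_1$ each cost $1-p$ and the others each cost at most $1$. Thus $\mathbb E[D(p)]\le N-\alpha p$. $\blacksquare$

## IV. CONVERSE BOUNDS UNDER $\epsilon$-PRIVACY

In this section the protocol is any correct $\epsilon$-private protocol, with any file size $L$. We abbreviate

$$
H_k(X\mid Y)=H(X\mid Y,\mathcal Q,\theta=k),\qquad D_k=\sum_{n=1}^N H_k(A_n),
$$

and set

$$
a=\frac{1+(K-1)e^{-\epsilon}}{K},\qquad b=\frac{1+(K-1)e^{\epsilon}}{K}.
$$

### A. Two Basic Inequalities

Lemma 1 is the change-of-index step of [7] and [9, Lemma 1]. Lemma 2 is the chain-rule step of [3], [4], [9]. We prove both.

**Lemma 1.** *For every server $n$, set $\Omega\subseteq\mathcal E$ and indices $k,k'$,*

$$
H_k(A_n\mid W_\Omega)\ge e^{-\epsilon}H_{k'}(A_n\mid W_\Omega). \tag{8}
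$$

*Moreover, $H(A_n\mid W_\Omega,\mathcal Q)=\frac1K\sum_kH_k(A_n\mid W_\Omega)$ and $\mathbb E[D]=\sum_nH(A_n\mid\mathcal Q)=\frac1K\sum_kD_k$.*

*Proof:* Write $A_n=\phi(Q_n,\mathcal W)$ and $g(q)=H(\phi(q,\mathcal W)\mid W_\Omega)\ge0$. As $(\theta,\mathcal Q)$ is independent of $\mathcal W$,

$$
H_k(A_n\mid W_\Omega)=\sum_q\mathbb P(Q_n=q\mid\theta=k)\,g(q).
$$

Now (2) gives (8). The average of this expression over $k$ is $\sum_q\mathbb P(Q_n=q)g(q)$. By the same independence, it equals both $H(A_n\mid W_\Omega,\mathcal Q)$ and $H(A_n\mid W_\Omega,Q_n)$. Taking $\Omega=\emptyset$ and summing over $n$ gives the last assertion. $\blacksquare$

**Lemma 2.** *Order the servers in any way, and let $\mathcal W_{<j}$ denote the files stored at servers preceding $j$. For every $k$,*

$$
D_k\ge L+\sum_{j=1}^N H_k(A_j\mid W_k,\mathcal W_{<j}). \tag{9}
$$

*Proof:* Given $\mathcal Q$ and $\theta=k$, the file $W_k$ has entropy $L$ and is determined by the answers. So $D_k\ge H_k(A_{[N]})=L+H_k(A_{[N]}\mid W_k)$. Expand the last term by the chain rule in the chosen order. The answers preceding $A_j$ are functions of $\mathcal Q$ and $\mathcal W_{<j}$, so conditioning on $\mathcal W_{<j}$ in their place cannot increase the $j$-th term. $\blacksquare$

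**Theorem 2** ([9, Theorem 2]). *Order the servers as $1,\dots,N$, and let $W_k$ be stored at server $1$. Every $\epsilon$-private protocol on $\mathcal G$ satisfies*

$$
\sum_{j=1}^NH(A_j\mid\mathcal Q)\ge a\left[L+\frac1b\Big(H(A_1\mid W_k,\mathcal Q)+\sum_{j=2}^NH(A_j\mid\mathcal W_{<j},\mathcal Q)\Big)\right].
$$

*Proof:* Using (8) in both directions for each $k'\ne k$ and averaging, we get

$$
aH_k(A_j\mid W_\Omega)\le H(A_j\mid W_\Omega,\mathcal Q)\le bH_k(A_j\mid W_\Omega).
$$

The left inequality gives $\sum_jH(A_j\mid\mathcal Q)\ge aD_k$. Apply (9), and then the right inequality to each summand, noting that $\mathcal W_{<j}$ includes $W_k$ for $j\ge2$. $\blacksquare$

### B. The Converse for Complete Graphs

The proof in [9] first builds a symmetrized protocol from the automorphisms of $K_N$. We avoid that construction by averaging (9) directly. The per-edge inequality (11) below is that of [3, Lemma 3], and summing inequalities over edges goes back to [2].

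**Theorem 3.** *For $N\ge3$, every $\epsilon$-private protocol on $K_N$ satisfies*

$$
\frac1R\ge1+\frac{N-1}{2}\,e^{-\epsilon}. \tag{10}
$$

*Proof:* For distinct servers $m,c$, let $e=\{m,c\}$ and $x_{m,c}=H_e(A_m\mid W_{\mathcal E\setminus\{e\}})$. Given $\mathcal Q$, $\theta=e$ and all the other files, every answer except $A_m$ and $A_c$ is fixed. These two answers must then determine $W_e$, which still has entropy $L$. Hence

$$
x_{m,c}+x_{c,m}\ge L. \tag{11}
$$

Take an edge $k$ and a server $c\notin k$, and apply Lemma 2 with $c$ placed last. For $m\ne c$, the file $W_{\{m,c\}}$ is not $W_k$ and is not in $\mathcal W_{<m}$. Conditioning on all files except this one, and then using (8), gives

$$
D_k\ \ge\ L+\sum_{m\ne c}H_k\big(A_m\mid W_{\mathcal E\setminus\{\{m,c\}\}}\big)\ \ge\ L+e^{-\epsilon}\sum_{m\ne c}x_{m,c}.
$$

Average over all pairs $(k,c)$ with $c\notin k$, which exist because $N\ge3$. Under this average, $k$ is uniform on the edges and $c$ is uniform on the servers. By Lemma 1 and (11),

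$$
\mathbb E[D]\ \ge\ L+\frac{e^{-\epsilon}}{N}\sum_{c}\sum_{m\ne c}x_{m,c}\ \ge\ L+\frac{e^{-\epsilon}KL}{N}.
$$

Since $K/N=(N-1)/2$, this is (10). $\blacksquare$

**Corollary 2** ([9, Theorem 3]). *For $N\ge3$, every $\epsilon$-private protocol on $K_N$ satisfies*

$$
R\le\frac{2K\big(1+(K-1)e^{\epsilon}\big)}{\big(1+(K-1)e^{-\epsilon}\big)\big[N+1+(K-1)\big(2e^{\epsilon}+(N-1)e^{-\epsilon}\big)\big]}.
$$

*Proof:* The square bracket equals $K(2b+(N-1)a)$, so the claim is $1/R\ge a\big(1+\frac{N-1}{2}\cdot\frac ab\big)$. We have $a\le1$. We also have $a/b\le e^{-\epsilon}$, because $K(b-ae^\epsilon)=(K-2)(e^\epsilon-1)\ge0$. The claim therefore follows from (10). $\blacksquare$

**Remark 2.** Both bounds equal $2/(N+1)$ at $\epsilon=0$. For $\epsilon>0$ we have $a<1$, so Theorem 3 is strictly stronger. Seshadri and Krishnan note that their bound exceeds $1$ at moderate $\epsilon$ and point to a nontrivial converse for larger $\epsilon$ as a possible improvement. Inequality (10) gives $R<1$ for every finite $\epsilon$.

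## V. SPECIAL GRAPHS

Substituting into Theorem 1, with the sequential orientation, recovers the two examples of [9]. In both, $u=2$, so the best bias is $p=e^{\epsilon/2}/(1+e^{\epsilon/2})$.

### A. Complete Graphs $K_N$, $N\ge3$

The $s$-th server has $U_s=s-1$ and $\tau_s=\min\{s,N-1\}$. Thus

$$
\mathbb E[D(p)]=N-\sum_{s=1}^Np^{\min\{s,N-1\}}\left(1-\frac{(s-1)(2p-1)}{Kp}\right).
$$

For $N=3$ this equals $3-2p$. Together with Theorem 3, it places the optimal normalized download on the triangle between $1+e^{-\epsilon}$ and $1+2/(1+e^{\epsilon/2})$.

### B. Complete Bipartite Graphs $K_{M,M}$, $M\ge2$

One side is $\mathcal I_1$, each server on the other side has $U_n=\tau_n=M$, and $K=M^2$. Thus

$$
\mathbb E[D(p)]=M(2-p)-p^{M-1}\big(1+(M-2)p\big).
$$

## VI. CONCLUSION

The privacy level and the download in the main theorem of [9] both follow from identity (7), with no use of independent sets, case distinctions or differentiation. The two converse theorems of [9] follow from two elementary entropy inequalities, and for complete graphs with $N\ge3$ this route improves the bound for every $\epsilon>0$. We do not determine the $\epsilon$-private capacity. At $\epsilon=0$ and $N\ge4$, Theorem 3 is weaker than the bound of [4], and extending that bound to $\epsilon>0$ is a natural next step.

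## REFERENCES

[1] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, vol. 63, no. 7, pp. 4075–4088, 2017.

[2] N. Raviv, I. Tamo, and E. Yaakobi, "Private information retrieval in graph based replication systems," arXiv:1812.01566.

[3] B. Sadeh, Y. Gu, and I. Tamo, "Bounds on the capacity of private information retrieval over graphs," *IEEE Trans. Inf. Forensics Security*, vol. 18, 2023.

[4] G. Ge, H. Wang, Z. Xu, and Y. Zhang, "Private information retrieval over graphs," arXiv:2509.26512.

[5] V. Shanbhag and P. Krishnan, "Private information retrieval for graph-based replication with minimal subpacketization," arXiv:2601.09957.

[6] R. R. Toledo, G. Danezis, and I. Goldberg, "Lower-cost $\epsilon$-private information retrieval," *Proc. Privacy Enhancing Technologies*, vol. 2016, no. 4, pp. 184–201, 2016.

[7] I. Samy, M. Attia, R. Tandon, and L. Lazos, "Asymmetric leaky private information retrieval," *IEEE Trans. Inf. Theory*, vol. 67, no. 8, pp. 5352–5369, 2021.

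[8] S. Vidya, C. Anand, and P. Krishnan, "Weak private information retrieval for graph-based storage," arXiv:2607.21014.

[9] J. Seshadri and P. Krishnan, "Weak private information retrieval for graph-based storage under $\epsilon$-privacy," arXiv:2610.19456.

[10] S. L. Warner, "Randomized response: A survey technique for eliminating evasive answer bias," *J. Amer. Statist. Assoc.*, vol. 60, no. 309, pp. 63–69, 1965.

[11] Ú. Erlingsson, V. Pihur, and A. Korolova, "RAPPOR: Randomized aggregatable privacy-preserving ordinal response," in *Proc. ACM CCS*, 2014.

[12] W. Zhao, Y.-S. Huang, C. Tian, and A. Sprintson, "Optimizing leaky private information retrieval codes to achieve $O(\log K)$ leakage ratio exponent," arXiv:2501.12310.
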